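# RASA: Achieving Gradient-Variation Regrets via Random Stepsizes Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds in terms of the gradient variation $V_T$ are obtained by optimistic algorithms, which change the direction of the gradient step. We ask whether changing only its length is enough.

For linear losses, stepsizes suffice if and only if they are random. Plain projected gradient descent, with an adaptive stepsize multiplied by one heavy-tailed random number, has expected regret $O(D\sqrt{V_T}\log^2T)$ on every convex set of diameter $D$. This is optimal up to the logarithms. A second rule attains $D\sqrt{V_T}\,\mathrm{polylog}\,T$ with high probability. In contrast, every deterministic stepsize rule suffers $\Omega(\sqrt{T/\log T})$ regret on the three-dimensional ball, even when $V_T\le1$. For smooth convex losses of bounded variation, a random constant stepsize achieves $O(T^{1/4})$. This is tight among constant stepsizes, and no stepsize sequence can guarantee $o(T^{1/10})$.

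**Categories and Subject Descriptors:** F.1.2 [Theory of Computation]: Online computation; G.1.6 [Numerical Analysis]: Gradient methods

**General Terms:** Algorithms, Theory

**Keywords:** online convex optimization, gradient variation, random stepsizes, lower bounds

## 1. INTRODUCTION

Online Gradient Descent (OGD) [15] is the projected form of stochastic approximation:

$$x_{t+1}\leftarrow\Pi_{\mathcal X}\big(x_t-\eta_t\nabla f_t(x_t)\big).\tag{1}$$

Its only freedom is one scalar $\eta_t$ per round. The worst-case regret is of order $\sqrt T$, and the minimax stepsizes are known exactly [9]. This paper studies how far the scalar can exploit losses that change slowly.

Let $g_t$ be the observed gradient. Stepsizes of AdaGrad type [7] replace $T$ in the regret bound by $\sum_t\|g_t\|^2$. Ouyang and Gray's Noise Adaptive Stochastic Approximation (NASA) [10] replaces it by $\sum_t\|g_t-\bar g_{1:t}\|^2$, where $\bar g_{1:t}$ is the running mean, up to additive logarithmic terms. Hazan and Kale [8] had proved a variance bound of this kind for the regularized leader. Ouyang and Gray also pointed to the lack of a theory for choosing stepsizes from such information.

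Later work adopted a finer measure, the gradient variation, which for linear losses is essentially $\sum_t\|g_t-g_{t-1}\|^2$. The optimal regret $O(D\sqrt{V_T})$ was obtained by leaving (1) and adding a step along a predicted gradient [5, 11, 12]. This *optimism* still underlies the recent results [13, 14]. Chiang et al. [5] supported the change with a lower bound: every fixed stepsize is defeated by some sequence of small variation.

We show that the obstruction is determinism. We propose Randomized Adaptive Stochastic Approximation (RASA), which is (1) with a random multiplier drawn once. For linear losses it matches optimism up to logarithms (Theorem 4.4), and a variant does so with high probability (Theorem 5.1). In particular, every sequence of linear losses has a *constant* stepsize with nearly optimal variation regret. Deterministic rules, however they use the history, gain almost nothing from small variation (Theorem 6.1). Table 1 gives the resulting orders.

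**Table 1: Worst-case expected regret of (1) when $D,L,V_T=O(1)$.**

| Losses | Stepsizes | Lower bound | Upper bound |
|---|---|---|---|
| linear | any deterministic rule | $\sqrt{T/\log T}$ | $\sqrt T$ [15] |
| linear | one random constant | $\log T$ | $\log^2T$ |
| smooth convex | one random constant | $T^{1/4}$ | $T^{1/4}$ |
| smooth convex | any randomized rule | $T^{1/10}$ | $T^{1/4}$ |

The main tool compares two runs of OGD at shifted times. Adding the variational inequalities of two trajectories is a classical device for gradient flows [3]. Here the time shift produces a gain, which a tail of order $1/\eta$ collects across stepsizes. Paying for regret with gains from predictable gradients also appears in learning with hints [6], on curved domains and with a modified update. Random stepsizes have been used to accelerate offline optimization [2, 16] by different mechanisms.

## 2. NOTATIONS AND ASSUMPTIONS

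All norms are Euclidean. The horizon $T\ge4$ is known. The regret is $R(T):=\sum_{t=1}^T[f_t(x_t)-f_t(x^*)]$, where $x^*$ minimizes $\sum_tf_t$ over $\mathcal X$. The regret on an interval always refers to this same $x^*$.

ASSUMPTION 2.1. *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Each $f_t$ is convex with $L$-Lipschitz gradient on $\mathcal X$, where $L\ge0$. The losses do not depend on the learner's random choices.*

Linear losses $f_t=\langle g_t,\cdot\rangle$ have $L=0$. Put $\delta_1:=0$ and

$$\delta_t:=\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|,\quad M_t:=\max_{s\le t,\ x\in\mathcal X}\|\nabla f_s(x)\|,\quad V_t:=M_t^2+\sum_{s\le t}\delta_s^2.$$

A *stepsize rule* chooses $\eta_t$ after seeing $f_1,\dots,f_t$.

A *run* on an interval $I\subseteq[1,T]$ is a trajectory of (1) on $I$ with a constant stepsize $\eta>0$ and any starting point in $\mathcal X$. Its *loss* and *energy* are

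$$S:=\sum_{t\in I}f_t(x_t),\qquad E:=\sum_{t\in I}E_t,\qquad E_t:=\frac{f_t(x_t)-f_t(x_{t+1})}{\eta}.$$

When $I$ is understood, $W:=\sum_{t\in I}\delta_t^2$, and $M$ is the value of $M_t$ at the last round of $I$.

## 3. RANDOMIZED ADAPTIVE STOCHASTIC APPROXIMATION (RASA)

Let $\ell:=\lceil\frac12\log_2T\rceil$. Before play, draw $J\in\{0,\dots,\ell\}$ with

$$\Pr(J>j)=2^{-j}/\ell,\qquad 0\le j<\ell.\tag{2}$$

Write $P_j:=\Pr(J=j)$. Then $P_j=2^{-j}/\ell$ for $0<j<\ell$, and $\mathbb E\,2^J=2$. Define

$$U_t:=256\,\ell^4V_t+26\,LD\sqrt{TV_t}+L^2D^2.$$

Let $\bar\eta_t$ and $\eta_{\max}$ be the largest integer powers of two not exceeding $D/\sqrt{U_t}$ and $1/L$ respectively, with $\eta_{\max}=\infty$ if $L=0$. RASA is (1) with

$$\eta_t=\min\{2^J\bar\eta_t,\ \eta_{\max}\}.\tag{3}$$

Rounds with $V_t=0$ have zero gradients and are ignored throughout.

For linear losses, $V_t$ is computed from the observed gradients. For nonlinear losses, the rule needs the past functions or an upper bound on $V_T$.

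## 4. RASA FOR ONLINE LEARNING

### 4.1 Comparing Two Stepsizes

We begin with the standard one-step inequality.

LEMMA 4.1. *A run with $\eta L\le1$ satisfies, for all $z\in\mathcal X$,*

$$2\eta\,[f_t(x_{t+1})-f_t(z)]\le\|x_t-z\|^2-\|x_{t+1}-z\|^2.\tag{4}$$

*Hence $\|x_t-x_{t+1}\|^2\le2\eta^2E_t$, and the regret of the run is at most $D^2/(2\eta)+\eta E$.*

PROOF. Convexity and smoothness give

$$f_t(x_{t+1})-f_t(z)\le\langle\nabla f_t(x_t),x_{t+1}-z\rangle+\tfrac L2\|x_{t+1}-x_t\|^2.$$

Optimality of the projection gives

$$2\eta\langle\nabla f_t(x_t),x_{t+1}-z\rangle\le\|x_t-z\|^2-\|x_{t+1}-z\|^2-\|x_{t+1}-x_t\|^2.$$

Together these prove (4). For the consequences, take $z=x_t$, or take $z=x^*$ and sum. □

The next lemma is the key step. If doubling the stepsize lowers the energy, then it lowers the loss by a large multiple of the drop.

LEMMA 4.2. *Let $(x_t)$ and $(y_t)$ be runs on $I$ with stepsizes $\eta$ and $2\eta$, where $2\eta L\le1$. Let their losses be $S,S'$ and their energies $E,E'$. For every integer $k\ge1$,*

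$$S'-S\le\frac{D^2}{2\eta}+3k^2MD+\eta\big[(2k+3)E'-(2k-2)E+k^4W\big].\tag{5}$$

PROOF. Replace $f_t$ by zero for all integers $t\notin I$, and extend both runs by constants before and after $I$. Then (4) holds for all $t\in\mathbb Z$, and sums over $t$ below range over $\mathbb Z$. The Lipschitz constant of $f_t-f_{t-1}$ on $\mathcal X$ is at most $M$ at the two boundaries of $I$. It is at most $\delta_t$ when $t-1,t\in I$, and it is zero elsewhere.

Apply (4) to $y$ at time $t$ with $z=x_{t+k}$, and to $x$ at time $t+k$ with $z=y_{t+1}$. Adding gives

$$4\eta[f_t(y_{t+1})-f_t(x_{t+k})]+2\eta[f_{t+k}(x_{t+k+1})-f_{t+k}(y_{t+1})]\le\|y_t-x_{t+k}\|^2-\|y_{t+1}-x_{t+k+1}\|^2.$$

The right side telescopes, so

$$2\Big[S'-2\eta E'-\sum_tf_t(x_{t+k})\Big]+\Big[S-\eta E-\sum_tf_{t+k}(y_{t+1})\Big]\le\frac{D^2}{2\eta}.\tag{6}$$

To estimate the shifted sums, put $F(i):=\sum_t[f_{t+i}(x_t)-f_{t+i}(x_{t+1})]$. Then $F(0)=\eta E$. By Cauchy–Schwarz and Lemma 4.1,

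$$|F(i)-F(i-1)|\le\rho:=\eta\sqrt{2WE}+2MD.$$

The corresponding quantity $F'$ for $y$ has $F'(0)=2\eta E'$, and its increments are bounded by $\rho':=2\eta\sqrt{2WE'}+2MD$. Therefore

$$\sum_tf_t(x_{t+k})=S-\sum_{i=0}^{k-1}F(-i)\le S-k\eta E+\frac{k^2}2\rho,$$

$$\sum_tf_{t+k}(y_{t+1})=S'+\sum_{i=1}^{k-1}F'(i)\le S'+2(k-1)\eta E'+\frac{k^2}2\rho'.$$

Substituting in (6),

$$S'-S\le\frac{D^2}{2\eta}+\eta\big[(2k+2)E'-(2k-1)E\big]+k^2\Big(\rho+\frac{\rho'}2\Big).$$

Now use $k^2\sqrt{2WE}\le E+k^4W/2$ and the same inequality for $E'$. □

Large stepsizes have little energy. This follows from the summation by parts used in [4, 10].

LEMMA 4.3. *Every run satisfies $\eta E\le D\sqrt{2T(M^2+W)}$.*

PROOF. With the same extension by zero,

$$\eta E=\sum_t\big[(f_t-f_{t-1})(x_t)-(f_t-f_{t-1})(x^*)\big]\le D\big(2M+\sqrt{TW}\big).$$

Apply Cauchy–Schwarz and $T+4\le2T$. □

### 4.2 Linear and Smooth Convex Functions

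By Lemma 4.3, repeated doubling removes almost all the energy of a small stepsize. By Lemma 4.2, each drop in energy yields a gain proportional to the stepsize at which it occurs. The tail (2) gives all these gains the same weight.

We use the shifts $k_j:=\ell+2+3j$, which satisfy $k_j\le4\ell-1$ for $j<\ell$. For any numbers $a_j$ and $1\le m\le\ell$,

$$\ell a_0+\sum_{j<m}\big[(2k_j+3)a_{j+1}-(2k_j-2)a_j\big]=-(\ell+2)a_0-\sum_{0<j<m}a_j+(2k_{m-1}+3)a_m.\tag{7}$$

The last coefficient is at most $9\ell$.

THEOREM 4.4. *Under Assumption 2.1, RASA satisfies*

$$\mathbb E\,R(T)\le36D\sqrt{U_T}=O\Big(D\sqrt{V_T}\log^2T+\sqrt{LD^3}\,(TV_T)^{1/4}+LD^2\Big).\tag{8}$$

*For linear losses, $\mathbb E\,R(T)\le576\,\ell^2D\sqrt{V_T}$.*

PROOF. The sequence $\bar\eta_t$ is nonincreasing and independent of $J$. Fix a maximal interval $I$ on which it has a constant value $\eta$. Let $V,U$ be the values of $V_t,U_t$ at the end of $I$. Then $M^2+W\le V$, $\eta\sqrt U\le D$ and $\eta\le\eta_{\max}$.

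Set $m:=\min\{\ell,\log_2(\eta_{\max}/\eta)\}$. All outcomes $J\ge m$ produce the same iterates through $I$: if $m<\ell$, they have all used $\eta_{\max}$ in every round so far. Thus on $I$ the algorithm follows run number $\min\{J,m\}$ among $m+1$ deterministic runs. Run $j$ has stepsize $2^j\eta$, loss $S^{(j)}$ and energy $E^{(j)}$.

The expected loss on $I$ is

$$S^{(0)}+\sum_{j<m}\frac{2^{-j}}{\ell}\big(S^{(j+1)}-S^{(j)}\big).$$

Apply Lemma 4.1 to run $0$, and Lemma 4.2 with $k=k_j$ to the $j$th difference. The energies are nonnegative, so by (7) their total contribution is at most $9\eta E^{(m)}$. This also holds when $m=0$. The expected regret on $I$ is therefore at most

$$\frac{7D^2}{6\eta}+96\,\ell MD+256\,\ell^4\eta W+9\eta E^{(m)}.\tag{9}$$

We have $2^{-m}\le T^{-1/2}+2L\eta$. Lemma 4.3 gives

$$9\eta E^{(m)}\le9\cdot2^{-m}D\sqrt{2TV}\le13D\sqrt V+26\,\eta LD\sqrt{TV}.$$

Hence (9) is at most

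$$\frac{7D^2}{6\eta}+\eta U+\frac{109}{16}D\sqrt U\le\frac{9D^2}{\eta}.$$

Different intervals have different powers of two as $\eta$. Summing over them gives $\mathbb E\,R(T)\le18D^2/\bar\eta_T\le36D\sqrt{U_T}$. □

The proof is unchanged if every $V_t$ in the rule is replaced by one number $V\ge V_T$. This gives the following.

COROLLARY 4.5. *Given $V\ge V_T$, a constant stepsize drawn before play from a distribution depending only on $D,L,T,V$ achieves (8) with $V$ in place of $V_T$. In particular, for every sequence of linear losses and every starting point, some constant stepsize has regret at most $576\,\ell^2D\sqrt{V_T}$.*

REMARK 4.6. We compare with NASA on linear losses. The running-variance identity gives

$$\sum_t\delta_t^2\le4\sum_t\|g_t-\bar g_{1:T}\|^2=4\sum_{t\ge2}\frac t{t-1}\|g_t-\bar g_{1:t}\|^2.$$

So (8) recovers the Euclidean NASA and scalar AdaGrad bounds in expectation, up to logarithms and a term in $M_TD$. It can be much smaller. If $g_t$ is a planar unit vector turning by $T^{-1/2}$ per round, those bounds and $\sum_t\delta_t$ are all of order $\sqrt T$, while (8) is $O(\log^2T)$.

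No algorithm improves on the order $D\sqrt{V_T}$, as the usual random-sign sequence followed by zeros shows.

REMARK 4.7. The update enters the proof only through (4). The implicit step $x_{t+1}=\arg\min_{z\in\mathcal X}\{f_t(z)+\|z-x_t\|^2/(2\eta_t)\}$ satisfies (4) for every stepsize. With this step, and $L=0$ in (3), the bound $576\,\ell^2D\sqrt{V_T}$ holds for all convex Lipschitz losses. Here $\delta_t$ and $M_t$ are read as Lipschitz constants.

## 5. RASA WITH HIGH PROBABILITY

Theorem 4.4 allows a large regret for $J=0$ to be offset by rare outcomes with very negative regret. For linear losses, this cancellation can be made to occur along a single trajectory.

Divide time into *epochs* on which $V$, the least integer power of four with $V\ge V_t$, is constant. Within an epoch, choose units so that $D=V=1$, and put

$$h_j:=2^j/\ell^2,\qquad\beta:=1300\,\ell^4,\qquad B:=4\ell(\ell+2)\beta.$$

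For $j=0,\dots,\ell$, simulate a *reference run* on the epoch with stepsize $h_j$, started at $x_1$. Let $E^{(j)}_t$ be its energies, and define the clock

$$\mu_t:=h_0\Big(\sum_{j=0}^{\ell}E_t^{(j)}+\ell^4\delta_t^2\Big).$$

Divide the epoch into *blocks*. A block closes as soon as its total clock reaches $B$, or when the epoch ends. Let $B\tau_t$ be the total clock of the rounds preceding $t$ in its block, so that $\tau_t\in[0,1)$.

Partition $[0,1)$ into consecutive intervals $Q_0,\dots,Q_\ell$ of lengths $P_0,\dots,P_\ell$. For each block draw an independent uniform $\xi\in[0,1)$, and use (1) with

$$\eta_t=h_{J_t},\qquad\text{where }(\tau_t+\xi)\bmod1\in Q_{J_t}.\tag{10}$$

The reference runs serve only to select this scalar. The actual iterate is never reset.

THEOREM 5.1. *For linear losses under Assumption 2.1 and every $\zeta\in(0,1)$, rule (10) satisfies, with probability at least $1-\zeta$,*

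$$R(T)=O\big(D\sqrt{V_T}\,\log^9T\,\log(2/\zeta)\big).$$

*The implied constant is absolute.*

The proof is given in Appendix B.

## 6. LOWER BOUNDS

### 6.1 Deterministic Stepsizes

The adversary below adds to a fixed drift a component orthogonal to the iterate, a device familiar from [1]. Its amplitude is chosen so that the learner can cause large variation only by giving up progress along the drift.

THEOREM 6.1. *Let $\mathcal X$ be the unit ball of $\mathbb R^3$ and let $V>0$. For every starting point and every deterministic stepsize rule, even one using negative stepsizes, there are linear losses with $V_T\le V$ and*

$$R(T)\ge\frac1{60}\sqrt{\frac{VT}{\ln(2T)}}.$$

PROOF. Put $\lambda:=\ln(2T)\ge1$. We choose $g_t$ from the trajectory so that $R(T)\ge T/6$ and $V_T\le100\lambda T$ for arbitrary real stepsizes. Scaling the gradients by $\sqrt{V/(100\lambda T)}$ then proves the claim, because in (1) this only rescales the stepsizes. Against a deterministic rule, the sequence can be computed before play.

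*Construction.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ so that the last coordinate of $x_1$ is zero. We maintain a representation $x_t=\rho_t(w_t,q_t)$ with $\rho_t\ge0$, $|w_t|=1$ and $q_1=0$. Set

$$A_t:=\lambda\exp\big(\lambda(q_t^2-1)_+\big),\qquad g_t:=-\big(\mathrm i\sqrt{A_t}\,w_t,\ 1\big).$$

Write $\rho_t+\mathrm i\eta_t\sqrt{A_t}=r e^{\mathrm i\alpha_t}$ with $r\ge0$ and $|\alpha_t|\le\pi/2$, taking $\alpha_t=0$ if $r=0$. Projection onto the ball is a positive scaling, so the representation continues with

$$w_{t+1}=e^{\mathrm i\alpha_t}w_t,\qquad q_{t+1}=q_t\cos\alpha_t+\frac{\sin\alpha_t}{\sqrt{A_t}}.\tag{11}$$

*Regret.* By Cauchy–Schwarz, $q_{t+1}^2\le q_t^2+1/A_t$. Since $A_t\ge\lambda$,

$$A_{t+1}\le A_te^{\lambda/A_t}\le A_t+2\lambda.\tag{12}$$

Thus $A_t\le2\lambda T$ for $t\le T$, which forces $q_t^2\le2$. The last coordinate of $x_t$ is then at most $\sqrt{2/3}<5/6$. The planar parts of $g_t$ and $x_t$ are orthogonal, so each round has regret at least $1/6$ against $(0,1)$.

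*Variation.* Write $\sigma_t:=\sin^2\alpha_t$. Since $A_{t+1}\le3A_t$ and $1-\cos\alpha_t\le\sigma_t$,

$$\delta_{t+1}^2=\big(\sqrt{A_{t+1}}-\sqrt{A_t}\big)^2+2\sqrt{A_tA_{t+1}}(1-\cos\alpha_t)\le|A_{t+1}-A_t|+4A_t\sigma_t.$$

We claim that

$$A_t\sigma_t\le12\lambda+5(A_t-A_{t+1})_+.\tag{13}$$

Suppose $A_t\sigma_t>12\lambda$. Then $A_t>12\lambda$ and $q_t^2>1$. Young's inequality applied to (11) gives

$$q_{t+1}^2\le\Big(1+\frac{\sigma_t}2\Big)(1-\sigma_t)q_t^2+\Big(1+\frac2{\sigma_t}\Big)\frac{\sigma_t}{A_t}\le q_t^2-\frac{\sigma_t}2+\frac3{A_t}\le q_t^2-\frac{\sigma_t}4.$$

Hence $A_{t+1}\le\max\{\lambda,A_te^{-\sigma_t/4}\}\le A_t(1-\sigma_t/5)$, which proves (13).

By (12), the increases of $A_t$ total at most $2\lambda T$. So do its decreases, because $A_1=\lambda$ is its least possible value. Therefore $\sum_t\delta_t^2\le(4+48+40)\lambda T$. Finally $M_T^2\le1+2\lambda T$, so $V_T\le100\lambda T$. □

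REMARK 6.2. The theorem covers every deterministic scalar rule, including those of NASA and AdaGrad type. An infinite stepsize corresponds to $\alpha_t=\pi/2$. Ordinary OGD already achieves $M_TD\sqrt T\le D\sqrt{V_TT}$, so the bound is tight up to $\sqrt{\log T}$. The proof also defeats randomized rules if the adversary sees $x_t$. Thus the last part of Assumption 2.1 is necessary.

### 6.2 Stepsizes Chosen in Hindsight

The next two results show that a logarithm is needed in Corollary 4.5, and that a polynomial term is needed in (8). Here an *instance* consists of a domain, a starting point and a fixed loss sequence, with $D=O(1)$ and $V_T=O(1)$. We take $T$ sufficiently large.

THEOREM 6.3. *(a) There is a linear instance on which every constant stepsize has regret $\Omega(\log T)$.*

*(b) There is an instance with $L=1$ on which every constant stepsize has regret $\Omega(T^{1/4})$.*

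PROOF. We use product domains and separable losses, so (1) acts on each factor separately. Both instances contain a *drift factor* $[-1,1]$, started at $0$, with loss $-s$. Its regret is at least $\frac12\min\{T,1/(2\eta)\}$. On all other factors we compare with the origin, whose loss is zero.

(a) Add a factor $[-1,1]$, started at $0$, with gradients $(-1)^{t+1}T^{-1/2}$. Its iterate is nonnegative at odd times. Pairing consecutive rounds shows that its loss is at least $\frac13\min\{\eta,\sqrt T\}$.

Let $n:=\lfloor\frac1{10}\log_2T\rfloor$, $K:=200$ and $\delta:=(nT)^{-1/2}$. For $j=K,\dots,n$, add the disk of Lemma A.2 with $r_j=2^{-j}$, $\nu_j=K/j$ and $A_j=\delta/\nu_j^2$. Together the disks contribute at most $1$ to $\sum_t\delta_t^2$.

If $2\eta A_j\le r_j$ for all $j$, the disks have total loss $\Omega(\eta n^2)$. With the drift factor, the regret is $\Omega(n)$.

Otherwise let $j$ be the first index with $2\eta A_j>r_j$. This forces $\eta\ge T^{1/3}$. The disks from $j$ onward have total loss at least $-\Gamma$, where

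$$\Gamma:=\frac{4T\delta j2^{-j}}K\le\min\Big\{\frac{8\eta j^3}{nK^3},\ \sqrt{\frac Tn}\Big\}.$$

If $j\ge2K$, the earlier disks have loss at least $\frac{\eta}{4nK^2}\sum_{K\le i<j}i^2\ge\frac{\eta j^3}{24nK^2}\ge\Gamma$. If $j<2K$, then $\Gamma\le\frac16\min\{\eta,\sqrt T\}$ for large $T$. In both cases the alternating factor leaves regret at least $T^{1/3}/6$.

(b) To the drift factor add the disk of Lemma A.2 with $r=1$, $A=1/6$ and $\nu=T^{-1/4}$. Also add a factor $[-1,1]$, started at $1$, with loss $y^2/2$.

For $\eta\le3$ the disk has loss at least $\eta\sqrt T/144$. With the drift factor this gives $\Omega(T^{1/4})$. For $\eta>3$ we have $|y_t|=1$ in every round, and the regret is at least $T/2-T/6$. □

THEOREM 6.4. *There is an instance with $L=1$, in dimension $O(T)$, on which every sequence of nonnegative stepsizes has regret $\Omega(T^{1/10})$.*

PROOF. Let $\delta:=T^{-1/2}$ and $N:=\lfloor cT^{1/10}\rfloor$ for a small constant $c>0$. Put $\phi(u):=\sin^2(\pi u/N)$ on $[0,N]$ and $\phi(u):=0$ elsewhere. In $\mathbb R^{T+N+1}$, with standard basis $(\mathbf e_i)$, define

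$$C_t:=\delta N^{3/2}\sum_i\phi(i-t)\mathbf e_i,\qquad m_t:=C_{t+1}-C_t.$$

The norms $A:=\|C_t\|=\Theta(\delta N^2)$ and $a:=\|m_t\|=\Theta(\delta N)$ do not depend on $t$. Since $\phi'$ is $O(N^{-2})$-Lipschitz, $\|m_t-m_{t-1}\|=O(\delta)$. Moreover $\langle C_{t+1},m_t\rangle=a^2/2$, and $\langle C_{t+1},m_r\rangle=0$ for $r<t-N$.

The domain is the product of the unit ball in variables $(p,s)\in\mathbb R^{T+N+1}\times\mathbb R$ and the unit ball in $y\in\mathbb R^{T+N+1}$. Start at the origin. With $b:=a/\sqrt T$, let

$$f_t(p,s,y):=\langle m_t,p\rangle-bs+\tfrac12\|y\|^2+\delta\langle\mathbf e_t,y\rangle.$$

Then $V_T=O(1)$.

On the first ball the update has the form

$$(p_{t+1},s_{t+1})=(1-\gamma_t)(p_t,s_t)-h_t(m_t,-b),\qquad h_t=(1-\gamma_t)\eta_t,$$

where $\gamma_t\in[0,1)$. If $\gamma_t>0$, the new point has norm one. The triangle inequality therefore gives $\gamma_t\le2ah_t$. It also gives $h_t\le2/a$.

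Unrolling the recursion yields $|\langle C_{t+1},p_t\rangle|\le Aa\sum_{t-N\le r<t}h_r$, with $h_r:=0$ for $r<1$. Put $H:=\sum_{t<T}h_t$. Summation by parts gives

$$\sum_{t\le T}\langle m_t,p_t\rangle=\langle C_{T+1},p_T\rangle+\sum_{t<T}\langle C_{t+1},h_tm_t+\gamma_tp_t\rangle\ge-A+\frac{a^2H}2-2Aa^2N\sum_{t<T}h_t^2.$$

On the second ball, $y_t\perp\mathbf e_t$. Hence $\|y_{t+1}\|\ge\min\{1,\eta_t\delta\}\ge h_t\delta$, where we used $a\ge2\delta$ for large $T$. This factor has loss at least $\frac{\delta^2}2\sum_{t<T}h_t^2$. Since $2Aa^2N=O(\delta^3N^5)$, that loss cancels the last term above when $c$ is small.

Finally $s_t\le\min\{1,bH\}$. Comparing with $(0,1,0)$, and considering $bH\le1/2$ and $bH>1/2$ separately,

$$R(T)\ge-A+\frac{a^2H}2+bT(1-bH)_+\ge-A+\frac{a\sqrt T}4=\Omega(N).\qquad\square$$

## 7. CONCLUSIONS

For linear losses fixed in advance, random stepsizes give plain projected gradient descent the gradient-variation regret of optimistic methods, up to logarithms. This holds in expectation and with high probability. Deterministic stepsizes leave the regret at essentially $\sqrt T$. For smooth losses, random stepsizes still improve the exponent, but no stepsizes can match optimism.

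Three questions remain open. For constant stepsizes on linear losses, the right factor lies between $\log T$ and $\log^2T$. For arbitrary rules on smooth losses, the right exponent lies between $1/10$ and $1/4$. Lemma 4.2 uses the symmetry of the Euclidean distance, and we do not know which other mirror maps admit a similar result.

## APPENDIX

## A. TECHNICAL LEMMAS

LEMMA A.1. *For linear losses, let two runs on $I$ have the same stepsize $\eta$ and energies $E,\tilde E$. For $0<\epsilon\le1$,*

$$\tilde E\le(1+3\epsilon)E+\frac W{4\epsilon}+\frac{4D^2}{\epsilon\eta^2}+\frac{MD}\eta.$$

PROOF. Put $v_t:=(x_t-x_{t+1})/\eta$, so that $E_t=\langle g_t,v_t\rangle$. Define $\tilde v_t$ likewise. Projection gives $\langle g_t-v_t,z-x_{t+1}\rangle\ge0$ for all $z\in\mathcal X$. Taking $z=x_t$ shows $\|v_t\|^2\le E_t$.

Apply the projection inequality to the second run at time $t-1$, with $z=\tilde x_{t+1}$. It gives $\tilde E_t\le\langle\tilde v_{t-1},\tilde v_t\rangle+\delta_t\|\tilde v_t\|$. In the first round of $I$ we use $\tilde E_t\le MD/\eta$ instead. Summing,

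$$\tilde E\le(1+\epsilon)\sum_t\|\tilde v_t\|^2+\frac W{4\epsilon}+\frac{MD}\eta.$$

Firm nonexpansiveness of the projection gives

$$\eta^2\|\tilde v_t-v_t\|^2\le\|\tilde x_t-x_t\|^2-\|\tilde x_{t+1}-x_{t+1}\|^2.$$

Hence $\sum_t\|\tilde v_t\|^2\le(1+\epsilon)E+(1+1/\epsilon)D^2/\eta^2$. Combining the two bounds proves the lemma. □

LEMMA A.2. *Let $\nu=|e^{\mathrm i\omega}-1|$ satisfy $T\nu^2\ge8$. Put $C_t=Ae^{\mathrm i\omega t}$ and $g_t=C_{t+1}-C_t$, so that $|g_t|=A\nu$ and $|g_t-g_{t-1}|=A\nu^2$. On the disk of radius $r$, a run on $[1,T]$ started at the center has loss at least $-TrA\nu$. If $2\eta A\le r$, its loss is at least $\eta TA^2\nu^2/4$.*

PROOF. The first bound is Cauchy–Schwarz. If $2\eta A\le r$, then $x_t=-\eta(C_t-C_1)$ stays in the disk without projection. The loss equals

$$\frac\eta2\Big(\sum_t|g_t|^2-\Big|\sum_tg_t\Big|^2\Big)\ge\frac{\eta A^2}2(T\nu^2-4).\qquad\square$$

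## B. PROOF OF THEOREM 5.1

Fix an epoch, with $D=V=1$. Then $M^2+W\le1$ on every subinterval. The reference runs, the clock and the blocks are deterministic. The letter $C$ denotes absolute constants.

*A bound for every starting point.* Define

$$c_{j,t}:=h_0E_t^{(0)}+\sum_{i<j}h_i\big[(2k_i+3)E_t^{(i+1)}-(2k_i-2)E_t^{(i)}\big]+h_j\Big(\frac{E_t^{(j)}}4+400\,\ell^4\delta_t^2\Big).$$

We claim that every run with stepsize $h_j$ on a subinterval $I$ has regret at most

$$\beta+\sum_{t\in I}c_{j,t}.\tag{14}$$

Form a chain consisting of the reference runs $0,\dots,j-1$, restricted to $I$, followed by the given run. Apply Lemma 4.1 to its first member and Lemma 4.2 to each consecutive pair. The terms not involving energies total at most $\frac32\ell^2+48\ell^3+256\ell^4h_jW$.

The energy of the given run has coefficient at most $5\ell h_j$. Replace it by the energy of reference run $j$ on $I$, using Lemma A.1 with $\epsilon=1/(60\ell)$. The additional cost is at most

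$$\frac{h_j}4\sum_{t\in I}E_t^{(j)}+75\,\ell^2h_jW+1200\,\ell^4+5\ell.$$

This proves (14).

*Size and mean of $c_{j,t}$.* From the definitions and $0\le h_iE^{(i)}_t\le1$,

$$|c_{j,t}|\le C\ell\,2^j\mu_t,\qquad c_{j,t}\ge-8\ell^2.\tag{15}$$

By (2), identity (7) with $m=\ell$, and $\sum_j2^jP_j=2$,

$$\sum_jP_jc_{j,t}\le-\frac{\mu_t}{2\ell}+Ch_0\big(E_t^{(\ell)}+\ell^4\delta_t^2\big).\tag{16}$$

Lemma 4.3 gives $h_0\sum_tE_t^{(\ell)}\le2^{-\ell}\sqrt{2T}\le\sqrt2$. So the last term of (16) sums to at most $C\ell^2$ over the epoch.

*One block.* The number $\tau_t+\xi$ is nondecreasing and stays in $[\xi,\xi+1)$. The block therefore splits into at most $\ell+2$ pieces, on each of which this number stays in one interval $Q_j$ or $Q_j+1$. Each level $j$ has at most two pieces. By (14), the regret $X$ on the block satisfies

$$X\le Y:=(\ell+2)\beta+\sum_{t\in\text{block}}c_{J_t,t}.$$

Call a round *interior* if it is not the last of its piece. The interior rounds of a level-$j$ piece have total clock at most $P_jB$. By (15),

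$$\sum_{t\text{ interior}}|c_{J_t,t}|\le2C\ell B\sum_j2^jP_j=4C\ell B.$$

The second inequality of (15) bounds the remaining terms from below. Thus $Y\ge-H$ for a deterministic $H=O(\ell B)$.

Next apply (14) to each piece without its last round, and bound the regret of each last round by $1$. After enlarging $H$ by a constant factor, this gives $X\le H$. Hence $Z:=\min\{Y,H\}$ satisfies $X\le Z\le Y$ and $|Z|\le H$. Moreover $Z$ depends only on the block's own $\xi$.

*Concentration.* Suppose the epoch has $N$ blocks. Their variables $Z$ are independent. Each $J_t$ has law $(P_j)$, and every block except possibly the last has clock at least $B$. By (16) and $(\ell+2)\beta=B/(4\ell)$,

$$\sum\mathbb EZ\le\frac{NB}{4\ell}-\frac{(N-1)B}{2\ell}+C\ell^2\le-\frac{NB}{4\ell}+C\ell^5.$$

By Hoeffding's inequality, with probability at least $1-\zeta$ the regret on the epoch is at most

$$C\ell^5-\frac{NB}{4\ell}+H\sqrt{2N\ln(1/\zeta)}\le C\ell^5+\frac{2\ell H^2}B\ln(1/\zeta)=O\big(\ell^9\log(2/\zeta)\big).$$

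In the original units, this bound is multiplied by $D\sqrt V$.

Finally, number the epochs backward as $i=0,1,\dots$. Epoch $i$ has $\sqrt V\le2^{1-i}\sqrt{V_T}$. Give it failure probability $2^{-i-1}\zeta$. A union bound and the convergence of $\sum_i2^{-i}(i+1)$ complete the proof. □
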